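# The Price of Not Knowing the Last Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line density estimation with a Bernoulli or a multinomial when the learner is not told the number of trials $T$. For a Bernoulli, Takimoto and Warmuth bounded the regret of their Last-step Minimax Algorithm by $\frac12\ln(T+1)+c$ with $c=\frac12$. We show that the best constant a single learner can attain for all $T$ lies between $0.385$ and $0.389$. Our main result concerns an alphabet of $k$ letters. We measure a learner by the largest amount, over all $T$, by which its regret exceeds the minimax regret for the known horizon $T$. As $k\to\infty$, the smallest possible excess is $\frac12\ln k+\ln\kappa+o(1)$, where $\kappa$ is an explicit integral. The excess of the Last-step Minimax Algorithm is at least $0.19k-0.3$. A mixture of runs of that algorithm, for which we claim no efficient implementation, is optimal up to the $o(1)$ term.

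## 1 Introduction

A learner and an adversary play the following game over the alphabet $[k]=\{1,\dots,k\}$. In trial $t$ the learner announces a distribution $q_t$, the adversary picks a letter $x_t$, and the learner loses $-\ln q_t(x_t)$. The *regret* after $T$ trials is

$$\sum_{t=1}^T-\ln q_t(x_t)-\min_p\sum_{t=1}^T-\ln p(x_t),$$

where $p$ ranges over the distributions on $[k]$. Let $V_T$ be the minimax regret when $T$ is announced in advance.

For an unknown horizon, Takimoto and Warmuth [11] proposed to treat every trial as the final one. For $k=2$ they proved that this *Last-step Minimax Algorithm* has regret at most

$$\tfrac12\ln(T+1)+c\qquad\text{for all }T\ge1,\tag{1}$$

with $c=\frac12$. This beats the constant $\frac12\ln\pi\approx0.57$ of the Krichevsky–Trofimov estimator [6]. They also asked for which problems their algorithm comes close to the minimax regret.

We determine how much room for improvement is left. Let $c^*$ be the infimum of the constants for which some learner satisfies (1). Fixed horizons give a first lower bound: $T=3$ forces $c^*\ge\ln(13/9)\approx0.368$. We prove (Theorem 2) that

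$$0.385<c^*<0.389 .$$

The upper bound comes from a Bayes mixture that needs a constant number of arithmetic operations per trial.

On larger alphabets the differences between learners are no longer small. Define the *excess* of a learner as the supremum over $T$ of its worst-case regret minus $V_T$. Let $\Delta_k$ be the infimum of the excess over all learners. The Last-step Minimax Algorithm has excess at least $0.19k-0.3$ (Theorem 3). Our main result (Theorem 4) is that

$$\Delta_k=\tfrac12\ln k+\ln\kappa+o(1)\qquad(k\to\infty)\tag{2}$$

for an explicit constant $\kappa>0$. So the linear excess can be made logarithmic, but no learner keeps it bounded in $k$. The term $\frac12\ln k$ remains even if the learner is promised that $k\le T\le1.01k$.

Both bounds in (2) come from the Last-step Minimax Algorithm. The regret it adds in a trial depends on the past letters, and we show that $e^{\Delta_k}$ is asymptotically the sum over all trials of a mean deviation of this one-step regret. The learner can pay for these deviations by starting extra copies of the algorithm. The adversary can collect them by choosing when to stop.

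### Open Problems

1. Can the excess (2) be attained with a running time per trial comparable to that of the Last-step Minimax Algorithm?
2. The two bounds of Theorem 1 make sense for any model class on a finite alphabet. For which other classes do they match asymptotically?
3. What is the exact value of $c^*$?

### Regret Bounds from the Universal Coding Community

Shtarkov [9] showed that the normalized maximum likelihood distribution attains $V_T$. For fixed $k$, Xie and Barron [13] proved

$$V_T=\frac{k-1}2\ln\frac T{2\pi}+\ln\frac{\pi^{k/2}}{\Gamma(k/2)}+o(1).\tag{3}$$

They showed that the Krichevsky–Trofimov estimator misses this value by $\frac{k-1}2\ln2$, and repaired it with horizon-dependent prior mass near the boundary. Our Bernoulli learner borrows the idea of boundary mass. For growing $k$, the value $V_T$ was studied by Orlitsky and Santhanam [8], Szpankowski and Weinberger [10], and Yang and Barron [14]. We use the tree function as in [10] and the tilted count distribution of [14].

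Less is known about unknown horizons. Kotłowski and Grünwald [5] showed that sequential normalized maximum likelihood, which for a multinomial is the Last-step Minimax Algorithm, is optimal up to a constant that depends on the family. Mixing over horizons costs at most $2\ln(T+2)$ for any class (see Hutter [4]), but this bound grows with $T$.

On the negative side, Bartlett et al. [1] identified the one-dimensional families in which the horizon is irrelevant, and the Bernoulli is not one of them. Watanabe and Roos [12], the closest earlier work, proved that no horizon-free learner for a multinomial has regret $V_T+o(1)$. These results give $\Delta_k>0$. We know of no earlier lower bound that grows with $k$. Luo and Schapire [7] proved a separation between known and unknown horizons for linear losses.

## 2 On-line Density Estimation without a Horizon

For a string $x$ of length $n$, let $x^t$ be its prefix of length $t$ and let $n_i$ count the letter $i$. The maximum likelihood of $x$ is $\hat p(x)=\prod_i(n_i/n)^{n_i}$, where $0^0=1$.

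We identify a learner with the function $Q(x)=\prod_tq_t(x_t)$, so that its regret is

$$R(Q,x)=\ln\frac{\hat p(x)}{Q(x)}.$$

The multinomial family contains every distribution on $[k]$, so all learners are proper in the sense of [11]. Every learner satisfies Kraft's inequality: $\sum_{x\in S}Q(x)\le1$ for each prefix-free set $S$.

By [9], $V_n=\ln\sum_{|x|=n}\hat p(x)$. Put $N(x)=\hat p(x)e^{-V_{|x|}}$. On the strings of length $n$ this is an exchangeable distribution. We write $P_n$ and $E_n$ for probability and expectation under it. Note that $P_n$ is in general not a marginal of $P_{n+1}$.

For a set $I$ of horizons, let

$$\Delta_k(I)=\inf_Q\sup_{|x|\in I}\bigl(R(Q,x)-V_{|x|}\bigr)=\inf_Q\sup_{|x|\in I}\ln\frac{N(x)}{Q(x)} .$$

Then $\Delta_k$ is the value for the set of all horizons.

## 3 Last-step Minimax Algorithm and Stopping

### 3.1 The algorithm for a multinomial

Let

$$w(j)=\frac{(j+1)^{j+1}}{j^j},\qquad W(x)=\sum_{i=1}^kw(n_i).$$

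For $|x|=n$ we have $\hat p(xi)=\hat p(x)\,w(n_i)/w(n)$. The last-step minimax prediction equalizes the regret over the next letter, so it is

$$q(i\mid x)=w(n_i)/W(x).$$

The regret then grows by $\ln(W(x)/w(n))$, whichever letter arrives.

Define $\rho(x)=\sum_iN(xi)/N(x)$. On strings of length $n$ this is proportional to $W(x)$ and has mean one under $P_n$. Therefore

$$\rho(x)=\frac{W(x)}{E_nW},\qquad N(xi)=N(x)\,\rho(x)\,q(i\mid x).\tag{4}$$

Thus $\ln\rho(x)$ is the one-step regret of the algorithm minus $V_{n+1}-V_n$.

We will use that $w$ is nearly affine. Expanding $\ln w(j)=1+\int_j^{j+1}\ln y\,dy$ about $j+\frac12$ gives

$$w(j)=e\,(j+\tfrac12)\,e^{-\eta_j},\qquad\eta_j=\sum_{r\ge1}\frac{(2j+1)^{-2r}}{2r(2r+1)} .\tag{5}$$

The $\eta_j$ decrease from $\eta_0=1-\ln2$, and $\eta_j\le1/(24j(j+1))$ for $j\ge1$. It follows that

$$w(j)\ge2j+1,\qquad\varepsilon_j:=e\,(j+\tfrac12)-w(j)=O\bigl(1/(j+1)\bigr).\tag{6}$$

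### 3.2 Bounds on the excess

Let $d_n=E_n(\rho-1)_+$. A *stopping time* is a rule $\tau$ for which the event $\{\tau\le n\}$ is determined by $x^n$.

**Theorem 1.** *Let $I$ be a finite or infinite interval of horizons. For every bounded stopping time $\tau$ with values in $I$,*

$$1+\sum_{n\in I}E_n\bigl[(\rho-1)\mathbf 1\{\tau>n\}\bigr]\;\le\;e^{\Delta_k(I)}\;\le\;1+\sum_{n\in I}d_n .$$

*Proof.* Let $T_0=\min I$. The strings at which $\tau$ stops form a prefix-free set. If $N\le CQ$ on this set, Kraft's inequality gives $C\ge\sum_{n\in I}P_n(\tau=n)$. Now

$$P_n(\tau=n)=P_n(\tau>n-1)-P_n(\tau>n).$$

Moreover $P_{T_0}(\tau>T_0-1)=1$, and (4) gives $P_{n+1}(\tau>n)=E_n[\rho\,\mathbf 1\{\tau>n\}]$. Summing over $n$ proves the lower bound.

For the upper bound we may assume that the sum is finite. For a string $y$, let $Q_y$ be the learner that predicts the letters of $y$ with certainty and afterwards applies the Last-step Minimax Algorithm to the whole history. Let $|x|=T\in I$. By (4), for $n<T$,

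$$N(x^{n+1})\,Q_{x^{n+1}}(x)=\rho(x^n)\,N(x^n)\,Q_{x^n}(x).$$

Since $Q_x(x)=1$, telescoping gives

$$N(x)=N(x^{T_0})\,Q_{x^{T_0}}(x)+\sum_{n=T_0}^{T-1}\bigl(\rho(x^n)-1\bigr)N(x^n)\,Q_{x^n}(x).$$

Give each $y$ with $|y|\in I$ the weight $N(y)\bigl(\mathbf 1\{|y|=T_0\}+(\rho(y)-1)_+\bigr)$. The weighted sum of the $Q_y(x)$ is then at least $N(x)$, and the weights add up to $1+\sum_{n\in I}d_n$. The normalized mixture is the required learner. ∎

The two bounds would agree if $\tau>n$ held exactly when $\rho(x^n)>1$. This is the monotone case of optimal stopping [2]. In Section 5 we show that a stopping time can come close to it when $k$ is large.

## 4 The Best Constant for a Bernoulli

In this section the alphabet is $\{0,1\}$ and $\beta=\sqrt{\pi/2}$.

**Theorem 2.** *The best constant in (1) satisfies*

$$0.385<\ln\Bigl(1+\frac38\beta\Bigr)\le c^*\le\ln\Bigl(1+\frac{93}{92}\cdot\frac38\beta\Bigr)<0.389 .$$

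*Proof.* Let $x$ have length $n\ge1$ and letter counts $a\ge b$. Put $g(x)=\hat p(x)/\sqrt{n+1}$, so that (1) says $g\le e^cQ$. The Krichevsky–Trofimov probability, which is the mixture under Jeffreys' prior, is

$$K(x)=\frac{\Gamma(a+\frac12)\Gamma(b+\frac12)}{\pi\,n!}.$$

Write $n!=\sqrt{2\pi n}\,(n/e)^ne^{r_n}$ and $\phi(j)=\sqrt{2\pi}\,(j/e)^j/\Gamma(j+\frac12)$. Then

$$g(x)=\beta K(x)\sqrt{\frac n{n+1}}\;e^{r_n}\phi(a)\phi(b).\tag{7}$$

Here $\phi(0)=\sqrt2$. Stirling's bounds give $0<r_n<\frac1{12n}$ and $1<\phi(j)<e^{1/(24j)}$ for $j\ge1$.

*Lower bound.* The adversary stops after three trials if the three letters are equal, and after $T$ trials otherwise. We have $g(000)=g(111)=\frac12$. The other stopped strings have total $K$-probability $\frac38$. By (7) and Kraft's inequality,

$$e^c\ge1+\tfrac38\beta\sqrt{T/(T+1)} .$$

Now let $T\to\infty$.

*Upper bound.* Multiply Jeffreys' prior on the bias $\theta$ by $\beta\bigl(1+(2\theta-1)^2/23\bigr)$. The resulting unnormalized mixture is

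$$\Pi(x)=\beta K(x)\Bigl(1+\frac{h(x)}{23}\Bigr),\qquad h(x)=1-\frac{(2a+1)(2b+1)}{(n+1)(n+2)} ,$$

where $h(x)\in[0,1]$ is the posterior mean of $(2\theta-1)^2$.

We first show that $g\le\Pi$ when $b\ge1$. For $n=2$ we have $g<0.145<\beta/8\le\Pi$. For $n\ge3$, use $a\ge n/2$, $\ln(1+\frac1n)\ge\frac5{6n}$ and $h(x)\ge1-6b/n$. Then (7) gives

$$\ln\frac{g(x)}{\beta K(x)}\le\frac1{24b}+\frac1{12n}+\frac1{12n}-\frac5{12n}=\frac1{24b}\Bigl(1-\frac{6b}n\Bigr)\le\frac{h(x)}{24}.$$

The claim follows because $e^{h/24}\le1+h/23$ on $[0,1]$.

For the constant strings let $s_n=g(0^n)-\Pi(0^n)$. Direct evaluation gives $s_3=0.0972\ldots$, while $s_1,s_2,s_4,s_5,s_6$ are below $0.067$, $0.096$, $0.095$, $0.091$, $0.087$ respectively. For $n\ge7$ we have $K(0^n)\ge(\pi(n+1))^{-1/2}$ and $h(0^n)\ge0.7$, so

$$s_n\le\frac{1-1.03/\sqrt2}{\sqrt8}<0.097 .$$

Hence $s_n\le s_3$ for all $n\ge1$.

Add atoms of mass $s_3$ at $\theta=0$ and $\theta=1$. The new mixture dominates $g$ on every nonempty string. It gives mass $\frac12$ to each of $000$ and $111$, and mass $\frac{93}{92}\cdot\frac\beta{16}$ to each of the six other strings of length three. Its total mass is therefore $1+\frac{93}{92}\cdot\frac38\beta$, and normalizing it gives the required learner. ∎

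## 5 Density Estimation with a Multinomial

We begin with the Last-step Minimax Algorithm itself.

**Theorem 3.** *For every $k\ge2$, the excess of the Last-step Minimax Algorithm is at least $0.19k-0.3$.*

*Proof.* Let $x$ run cyclically through $1,\dots,k$. The regret after $T$ trials is $\sum_{n<T}\ln W(x^n)-T\ln T$. By (3) and Stirling's formula, as $T\to\infty$,

$$V_T=\sum_{n<T}\ln\bigl(e(n+\tfrac k2)\bigr)-T\ln T-\tfrac k2\ln2+o(1).$$

So the regret exceeds $V_T$ by

$$\frac k2\ln2+\sum_{n<T}\ln\frac{W(x^n)}{e(n+k/2)}+o(1).$$

If $jk\le n<(j+1)k$ with $j\ge1$, every count is at least $j$, and by (5) the summand is at least $-\eta_j$. These terms contribute at least $-k/24$ in total.

If $n<k$, then $W(x^n)=k+3n$ and the summand is $\psi(n/k)$, where $\psi(y)=\ln\frac{1+3y}{e(y+1/2)}$ is increasing. These terms contribute at least

$$k\int_0^1\psi-\bigl(\psi(1)-\psi(0)\bigr)=k\Bigl(\frac{11}3\ln2-\frac32\ln3-1\Bigr)-\ln\frac43 .$$

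The coefficients of $k$ add up to $0.198\ldots$, and $\ln\frac43<0.3$. ∎

To state the main theorem, fix $\lambda\in(0,1)$ and put $z=\lambda e^{-\lambda}$. Lagrange inversion gives the standard expansions

$$\frac1{1-\lambda}=\sum_{j\ge0}\frac{j^jz^j}{j!},\qquad\ln\frac1{1-\lambda}=\sum_{j\ge1}\frac{\ell_j(ez)^j}j,\qquad\ell_j=e^{-j}\sum_{i<j}\frac{j^i}{i!} .\tag{8}$$

Let $J$ be a random variable with

$$\Pr(J=j)=(1-\lambda)\,j^jz^j/j! .$$

Differentiating with $z\frac d{dz}=\frac\lambda{1-\lambda}\frac d{d\lambda}$ gives

$$\alpha:=EJ=\frac\lambda{(1-\lambda)^2},\qquad v:=\operatorname{Var}J=\frac{\lambda(1+\lambda)}{(1-\lambda)^4},\qquad E[J(J-1)]=(4-\lambda)\alpha^2 .\tag{9}$$

We use $\alpha\in(0,\infty)$ as the parameter and define

$$\omega(\alpha)=Ew(J),\qquad\sigma^2(\alpha)=\operatorname{Var}w(J)-\frac{\operatorname{Cov}(w(J),J)^2}v .$$

Thus $\sigma^2$ is the mean squared error of the best affine approximation of $w(J)$ by $J$. It is positive because $w$ is not affine. Both $\omega$ and $\sigma$ are smooth in $\alpha$.

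**Theorem 4.** *Fix $0\le A<B\le\infty$ and let $I_k$ be the set of horizons in $[Ak,Bk]$. As $k\to\infty$,*

$$\Delta_k(I_k)=\frac12\ln k+\ln\kappa(A,B)+o(1),\qquad\kappa(A,B)=\frac1{\sqrt{2\pi}}\int_A^B\frac{\sigma(\alpha)}{\omega(\alpha)}\,d\alpha ,$$

*and $0<\kappa(A,B)<\infty$. In particular, (2) holds with $\kappa=\kappa(0,\infty)$.*

The rest of this section proves the theorem. Below, $C$ denotes an absolute constant that may change from line to line.

### 5.1 The distribution of the counts

Under $P_n$, the probability of a count vector is proportional to $\prod_in_i^{n_i}/n_i!$. So the counts are distributed as $k$ independent copies of $J$ conditioned to have sum $n$. Whenever we work under $P_n$ we take $\alpha=n/k$.

Limit theorems under such conditioning are classical (see Holst [3]). We prove what we need, because our bounds must be uniform in $n/k$.

**Lemma 1.** *Let $S_m$ be a sum of $m$ independent copies of $J$. Along any sequence of pairs $(m,\alpha)$ with $m\to\infty$ and $m\alpha\to\infty$,*

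$$\sup_j\Bigl|\sqrt{2\pi mv}\,\Pr(S_m=j)-e^{-(j-m\alpha)^2/(2mv)}\Bigr|\to0 .$$

*Proof.* The number $\ell_j$ is the probability that a Poisson variable of mean $j$ is less than $j$. It is positive and tends to $\frac12$, so $c_0\le\ell_j\le1$ for some $c_0>0$. Put $r=ez<1$. By (8), the characteristic function of $J$ is

$$\chi(s)=\exp\sum_{j\ge1}\frac{\ell_jr^j}j\bigl(e^{\mathrm ijs}-1\bigr).$$

Hence $\alpha\le r/(1-r)$, the variance $v$ lies between $c_0r/(1-r)^2$ and $r/(1-r)^2$, and $\sum_j\ell_jj^2r^j\le2r/(1-r)^3$. In particular $mr\ge m\alpha/(1+\alpha)\to\infty$ and $mv\to\infty$.

Expanding $e^{\mathrm ijs}$ to second order shows that the characteristic function of $(S_m-m\alpha)/\sqrt{mv}$ is

$$\exp\bigl(-s^2/2+O(|s|^3/\sqrt{mr})\bigr).$$

It therefore tends to $e^{-s^2/2}$. For $|s|\le\pi$ we also have

$$|\chi(s)|\le\exp\Bigl(-c_0\sum_j\frac{r^j(1-\cos js)}j\Bigr)=\Bigl(1+\frac{2r(1-\cos s)}{(1-r)^2}\Bigr)^{-c_0/2}\le\Bigl(1+\frac{vs^2}3\Bigr)^{-c_0/2}.$$

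So on $|s|\le\pi\sqrt{mv}$, once $c_0m\ge2$, the standardized characteristic function is bounded in modulus by

$$\Bigl(1+\frac{s^2}{3m}\Bigr)^{-c_0m/2}\le\frac1{1+c_0s^2/6}.$$

Fourier inversion and dominated convergence finish the proof. ∎

**Lemma 2.** *(a) There is an absolute constant $n_*$ such that for all $k,n\ge n_*$, all $H\subseteq[k]$ and all $f$ with $Ef(J)^2<\infty$,*

$$E_n\Bigl(\sum_{i\in H}\bigl(f(n_i)-Ef(J)\bigr)\Bigr)^2\le C\,|H|\operatorname{Var}f(J).$$

*(b) Let $X_n=W(x^n)-k\,\omega(n/k)$. For $k,n\ge n_*$ we have $E_nX_n^2\le Ck\,\sigma^2(n/k)$. If $k\to\infty$ and $n/k\to\alpha_0\in(0,\infty)$, then under $P_n$ the variable $X_n/\sqrt k$ converges in distribution to a centered normal with variance $\sigma^2(\alpha_0)$.*

*Proof.* The density of $(n_i)_{i\in H}$ with respect to independent copies of $J$ is

$$\frac{\Pr\bigl(S_{k-|H|}=n-\sum_{i\in H}n_i\bigr)}{\Pr(S_k=n)} .\tag{10}$$

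If $|H|\le2k/3$, Lemma 1 shows that (10) is at most $2$ once $k$ and $n$ are large enough. This gives (a) for such $H$. Any other $H$ is a disjoint union of two such sets.

For (b), let $u(j)$ be $w(j)$ minus its best affine approximation. Then $Eu(J)=0$, $Eu(J)^2=\sigma^2$, and $u(J)$ is uncorrelated with $J$. Since $\sum_in_i=k\alpha$, we have $X_n=\sum_iu(n_i)$. The moment bound now follows from (a).

Fix $\gamma\in(0,1)$, take $|H|=\lfloor(1-\gamma)k\rfloor$, and put

$$Y=\frac1{\sqrt k}\sum_{i\in H}u(n_i),\qquad Z=\frac1{\sqrt{kv}}\sum_{i\in H}(n_i-\alpha).$$

For independent counts, Lyapunov's theorem shows that $(Y,Z)$ converges to a pair of independent centered normals with variances $(1-\gamma)\sigma^2(\alpha_0)$ and $1-\gamma$. By Lemma 1, the density (10) equals $\gamma^{-1/2}e^{-Z^2/(2\gamma)}+o(1)$ uniformly. Its main term is a bounded continuous function of $Z$ alone, with limiting mean one. Therefore $Y$ has the same limit under $P_n$.

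By (a), $E_n(X_n/\sqrt k-Y)^2\le C\gamma\sigma^2(\alpha_0)+o(1)$. Letting $\gamma\to0$ proves (b). ∎

### 5.2 The upper bound

Let $n/k\to\alpha_0\in(0,\infty)$. By Lemma 2(b), $X_n/\sqrt k$ is bounded in $L^2$ and has a centered limit. Hence $E_nW=k\,\omega(n/k)+o(\sqrt k)$, and (4) gives

$$\sqrt k\,(\rho-1)=\frac{X_n}{\omega(\alpha_0)\sqrt k}+o(1)\quad\text{in }L^2(P_n).\tag{11}$$

Taking positive parts,

$$\sqrt k\,d_n\to\frac{\sigma(\alpha_0)}{\sqrt{2\pi}\,\omega(\alpha_0)} .\tag{12}$$

To sum over $n$ we need an integrable bound. Since $z\le1/e$, we have $\Pr(J=j)\le1-\lambda$ for all $j$. By (9), $1-\lambda\le(1+\alpha)^{-1/2}$. So (6) gives

$$\sigma^2(\alpha)\le E\varepsilon_J^2\le C(1+\alpha)^{-1/2},\qquad E_nW\ge2n+k .$$

For $k,n\ge n_*$ it follows that

$$\sqrt k\,d_n\le\frac{\sqrt{k\,E_nX_n^2}}{2n+k}\le C\,(1+n/k)^{-5/4}.\tag{13}$$

For the finitely many $n<n_*$ we use $d_n\le1$.

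View the sum over the remaining $n$ as the integral of the step function $\alpha\mapsto\sqrt k\,d_{\lfloor\alpha k\rfloor}$. By (12), (13) and dominated convergence,

$$\frac1{\sqrt k}\sum_{n\in I_k}d_n\to\kappa(A,B)<\infty .$$

Theorem 1 now gives the upper bound in Theorem 4.

### 5.3 The lower bound

It suffices to treat $0<A<B<\infty$. The other cases follow by exhausting the interval, since $\Delta_k(I)$ increases with $I$. Let $I_k=\{T_0,\dots,T_1\}$.

Throughout this subsection we work under $P_n$, along a sequence with $k\to\infty$ and $n/k\to\alpha_0\in(A,B)$. We write $O_P(y_k)$ for a quantity that is bounded in probability after division by $y_k$.

Let $n_i(t)$ be the counts of $x^t$, and let $X_t=W(x^t)-k\,\omega(t/k)$. By exchangeability,

$$P_n\bigl(x_t=i\mid\text{the counts at times }t,\dots,n\bigr)=n_i(t)/t .\tag{14}$$

We want one stopping time, defined without reference to $n$, for which $\{\tau>n\}$ nearly coincides with $\{X_n>0\}$ under each $P_n$. The adversary first estimates $n$ roughly. Shortly before the estimated time, it predicts when $X_t$ will cross zero. The next two lemmas justify these two steps.

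**Lemma 3.** *There is a function $\hat n$ of $x^{T_0}$, with values in $[Ak,Bk]$ and not depending on $n$, such that $\hat n=n+O_P(\sqrt k)$.*

*Proof.* Consider the fraction of pairs of positions that hold equal letters,

$$U_t=\frac1{t(t-1)}\sum_in_i(t)\bigl(n_i(t)-1\bigr).$$

By (9) and Lemma 2(a), $kU_n=4-\lambda+O_P(k^{-1/2})$, where $\lambda$ corresponds to $\alpha=n/k$.

Removing a final letter $i$ lowers the sum in $U_t$ by $2(n_i(t)-1)$. By (14), the sum is multiplied by $1-2/t$ in conditional expectation. Hence $U_n,U_{n-1},\dots,U_{T_0}$ is a martingale. The step from $t$ to $t-1$ has conditional variance at most

$$\frac{4\sum_in_i(t)^3}{t(t-1)^2(t-2)^2}=O(k^{-5})\sum_in_i(n)^3 .$$

There are $O(k)$ steps, and $E_n\sum_in_i(n)^3=O(k)$ by Lemma 2(a). So $E_n(U_{T_0}-U_n)^2=O(k^{-3})$, and

$$4-kU_{T_0}=\lambda+O_P(k^{-1/2}).$$

Let $\hat\lambda$ be the left side, clipped to the range of $\lambda$ that corresponds to $[A,B]$. Then $\hat n=k\hat\lambda/(1-\hat\lambda)^2$ has the stated property. ∎

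**Lemma 4.** *Let $D(\alpha)=\sigma^2(\alpha)/\omega(\alpha)>0$. Then*

$$\max_{n-2k^{2/3}\le t\le n}\bigl|X_t-X_n-D(n/k)(n-t)\bigr|=O_P(k^{1/3}).$$

*Proof.* Put $f(0)=0$ and $f(j)=j\bigl(w(j)-w(j-1)\bigr)$ for $j\ge1$. By (6), $f(j)=ej+O(1)$. So both $w$ and $f$ have bounded increments.

By (14), the conditional mean of $W(x^t)-W(x^{t-1})$ is $\frac1t\sum_if(n_i(t))$. For $t$ in the stated window, $\sum_if(n_i(t))$ differs from $\sum_if(n_i(n))$ by $O(k^{2/3})$. By Lemma 2(a), the latter sum is $kEf(J)+O_P(\sqrt k)$. The conditional mean is therefore $Ef(J)/\alpha+O_P(k^{-1/3})$, uniformly over the window.

The deviations from these conditional means are bounded martingale differences in reversed time, and there are at most $2k^{2/3}$ of them. By Doob's inequality, their partial sums are uniformly $O_P(k^{1/3})$. Finally,

$$k\,\omega(n/k)-k\,\omega(t/k)=\omega'(\alpha)(n-t)+O(k^{1/3}).$$

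This proves the lemma with $\omega'-Ef(J)/\alpha$ in place of $D$. It remains to show that the two are equal.

The definition of $J$ gives

$$(j+1)\Pr(J=j+1)=z\,w(j)\Pr(J=j).$$

Summing over $j$ yields $\alpha=z\omega$. Multiplying by $w(j)$ before summing yields $E[J\,w(J-1)]=(\alpha/\omega)\,Ew(J)^2$. With $\xi=\operatorname{Cov}(w(J),J)$ we obtain

$$\frac{Ef(J)}\alpha=\frac\xi\alpha-\frac{\operatorname{Var}w(J)}\omega .$$

The laws of $J$ form an exponential family with natural parameter $\ln z$. Hence $d\ln z/d\alpha=1/v$ and $\omega'=\xi/v$. Differentiating $\ln\omega=\ln\alpha-\ln z$ now gives $1/\alpha-1/v=\xi/(v\omega)$. Therefore

$$\omega'-\frac{Ef(J)}\alpha=\frac{\operatorname{Var}w(J)}\omega-\xi\Bigl(\frac1\alpha-\frac1v\Bigr)=\frac{\operatorname{Var}w(J)-\xi^2/v}\omega=D.\qquad∎$$

We can now define the adversary. Let

$$\nu=\max\bigl\{T_0,\lfloor\hat n-k^{2/3}\rfloor\bigr\},\qquad\tau=\min\Bigl\{T_1,\;\nu+\Bigl\lceil\frac{(X_\nu)_+}{D(\nu/k)}\Bigr\rceil\Bigr\}.$$

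The value of $\nu$ is known at time $T_0\le\nu$, and the value of $\tau$ is known at time $\nu\le\tau$. So $\tau$ is a stopping time with values in $I_k$, and its definition does not involve $n$.

By Lemma 3, with probability tending to one we have $n-2k^{2/3}\le\nu\le n<T_1$. On this event, $\tau>n$ holds exactly when

$$X_\nu-D(\nu/k)(n-\nu)>0 .$$

Since $D$ is smooth, replacing $D(\nu/k)$ by $D(n/k)$ changes the left side by $O(k^{1/3})$. By Lemma 4 the left side is therefore $X_n+O_P(k^{1/3})$.

By Lemma 2(b), $X_n/\sqrt k$ has a nondegenerate normal limit. Hence the events $\{\tau>n\}$ and $\{X_n>0\}$ differ by a set whose probability tends to zero. Together with (11) and the $L^2$ bound on $X_n/\sqrt k$, this gives

$$\sqrt k\,E_n\bigl[(\rho-1)\mathbf 1\{\tau>n\}\bigr]\to\frac{\sigma(\alpha_0)}{\sqrt{2\pi}\,\omega(\alpha_0)} .$$

Because $E_n(\rho-1)=0$, the left side is at most $\sqrt k\,d_n$ in absolute value for every $n\in I_k$. By (13) and dominated convergence,

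$$\sum_{n\in I_k}E_n\bigl[(\rho-1)\mathbf 1\{\tau>n\}\bigr]=\bigl(\kappa(A,B)+o(1)\bigr)\sqrt k .$$

The lower bound of Theorem 1 now matches the upper bound of Section 5.2, which proves Theorem 4. ∎
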